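# Tracking Dynamic Influence Relations with a Single Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

Avoiding an undesired future (AUF) in a changing environment requires estimates of how variables currently influence one another. Du, Qin, Wang and Zhou maintain such estimates by projected online gradient descent, which pauses whenever the variable concerned is altered by a decision. Their main theorem bounds the mean-square estimation error. Its proof combines an external tracking theorem, two lemmas on least squares, and a change of time scale. In this paper, we prove the theorem by one induction and one geometric series. The key observation is that updates and pauses preserve the same noise level, so the root-mean-square error never exceeds that level plus the noiseless error bound. The argument uses no earlier tracking result, gives explicit constants, and doubles the decay exponent per update. We also treat pauses chosen in reaction to past noise. There the noise term acquires a factor equal to the pause length, which we show to be necessary in general.

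## 1 Introduction

A prediction of a bad outcome is most useful when something can still be done about it. For example, a grower who is warned of a poor harvest may change the irrigation or the greenhouse temperature. Rehearsal learning [7] selects such actions from a model of the influence relations among the variables. Since these relations may drift, the model has to be updated while decisions are being made.

Du et al. [2] address this problem with the AUF-MICNS algorithm. Their main theorem [2, Thm. 3.3] states that the online estimate $\hat\beta_t$ of a coefficient vector $\beta_t$ satisfies

$$
\mathbb E\|\hat\beta_t-\beta_t\|^2\;\lesssim\;(1-\mu\eta)^{t/m}\|\hat\beta_0-\beta_0\|^2+\Big(\frac{m\Delta}{\mu\eta}\Big)^2+\frac{\eta\sigma^2}{\mu}.
\tag{1}
$$

Here $\mu$ and $L$ bound the curvature of the loss, $\eta\le 1/(2L)$ is the step size, $\Delta$ bounds the drift per round, $\sigma^2$ bounds the gradient variance, and $m\ge1$ bounds the length of a pause.

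The only proof of this statement that we know is the one in [2]. It imports the entire case without pauses from Cutler et al. [1], applies it on a slower time scale to auxiliary least-squares minimizers, and transfers the conclusion to the true coefficients. Shorter arguments exist when there are no pauses, notably that of Vlaski et al. [10]. They use strict contraction in each round, which a pause destroys.

Our contributions are the following.

1. We prove Eq. (1), with constant 12, by a single induction that treats updates and pauses alike. It allows any closed convex domain and irregularly spaced pauses.
2. We show that the same induction handles pauses that react to past noise, at the cost of a factor $m$ in the last term of Eq. (1). An example shows that this factor cannot be removed.

**Organization.** Sec. 2 recalls the estimator. Sec. 3 gives the assumptions, the idea and the results. Sec. 4 reviews related work, and Sec. 5 concludes. Appendix A compares the proof with earlier ones, and Appendix B contains the proofs.

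## 2 Preliminaries

Each structural equation is estimated separately, so we fix one variable $V$ and drop its index. Let $p_t\in\mathbb R^d$ be the vector of its parents in round $t=0,1,\dots$.

In an *altered round*, the decision-maker sets the value of $V$. Nothing is learned about its equation, and $\hat\beta_{t+1}=\hat\beta_t$. In any other round, called an *update round*, one observes $p_t$ and $V_t=\beta_t^\top p_t+\varepsilon_t$. Algorithm 1 of [2] then computes

$$
\hat g_t=(p_t^\top\hat\beta_t-V_t)\,p_t,\qquad \hat\beta_{t+1}=\Pi_{\mathcal B}\big[\hat\beta_t-\eta\hat g_t\big],
$$

where $\Pi_{\mathcal B}$ is the Euclidean projection onto the parameter domain $\mathcal B$.

We call the set of altered rounds the *schedule*. We write $e_t=\hat\beta_t-\beta_t$ for the error and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Matrices carry the operator norm.

## 3 The proposed approach

### 3.1 Formulation

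Let $\mathcal F_t$ record the history before round $t$ and whether round $t$ is altered. The structural noise has finite variance and satisfies $\mathbb E[\varepsilon_t\mid\mathcal F_t,p_t]=0$. In an update round, put

$$
H_t=\mathbb E[p_tp_t^\top\mid\mathcal F_t],\qquad \zeta_t=\hat g_t-H_te_t .
$$

Thus $H_t$ is the Hessian of the expected squared loss and $\zeta_t$ is the gradient noise. In an altered round, put $H_t=0$ and $\zeta_t=0$. The setting of [2, Thm. 3.3] is as follows.

- **(A1)** $\mathcal B$ is closed and convex, and contains $\hat\beta_0$ and all $\beta_t$. The choice $\mathcal B=\mathbb R^d$ is allowed.
- **(A2)** In update rounds, $0\prec\mu I\preceq H_t\preceq LI$. The step size satisfies $0<\eta\le1/(2L)$.
- **(A3)** For all $t$, $\mathbb E\|\zeta_t\|^2\le\sigma^2$ and $\|\beta_{t+1}-\beta_t\|\le\Delta$.
- **(A4)** Any $h$ consecutive rounds include an update round, where $h\le2m$.

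Since $\hat g_t=p_tp_t^\top e_t-\varepsilon_tp_t$ in update rounds, *every* round satisfies

$$
\hat\beta_{t+1}=\Pi_{\mathcal B}\big[\hat\beta_t-\eta H_te_t-\eta\zeta_t\big],\qquad \mathbb E[\zeta_t\mid\mathcal F_t]=0.
\tag{2}
$$

Three conventions of [2] deserve comment.

*The Hessian.* The loss is written there as an average over $n$ hypothetical samples, with $n$ taken arbitrarily large. Eigenvalue bounds for its Hessian pass to $H_t$ on taking expectations or letting $n\to\infty$.

*The pause length.* The statement in [2] allows $m$ altered rounds in a row, which means $h=m+1$. Its proof uses one update per $m$ rounds, which means $h=m$. Assumption (A4) covers both.

*The schedule.* The proof in [2] treats the schedule as given, and so does Thm. 3.1 below. A random schedule is covered by conditioning, provided the assumptions hold given the schedule. Schedules that react to past noise are covered by Prop. 3.2.

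### 3.2 A common noise level

Define

$$
\rho=1-\mu\eta\in[\tfrac12,1),\qquad b=\frac{\eta\sigma}{\sqrt{1-\rho^2}},\qquad
\rho_t=\begin{cases}\rho&\text{in an update round,}\\ 1&\text{in an altered round.}\end{cases}
$$

In an update round, the symmetric matrix $I-\eta H_t$ has its eigenvalues in $[0,\rho]$. Hence, for a given schedule, every round satisfies

$$
\|I-\eta H_t\|\le\rho_t,\qquad \eta^2\,\mathbb E\|\zeta_t\|^2\le(1-\rho_t^2)\,b^2 .
\tag{3}
$$

In an altered round these inequalities read $1\le1$ and $0\le0$.

Eq. (3) says that at error level $b$, a round adds no more noise than it removes by contraction. This suggests following only the excess of the error over $b$. We will bound that excess by the recursion of noiseless tracking,

$$
R_0=\|e_0\|,\qquad R_{t+1}=\rho_tR_t+\Delta .
\tag{4}
$$

### 3.3 Theoretical results

The first result is the main theorem of [2] in a sharper form.

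**Theorem 3.1.** *Assume (A1)–(A4). For every given schedule and every $t\ge0$,*

$$
\|e_t\|_{L^2}\le\rho^{\lfloor t/h\rfloor}\|e_0\|+\frac{h\Delta}{\mu\eta}+b .
\tag{5}
$$

*In particular,*

$$
\mathbb E\|\hat\beta_t-\beta_t\|^2\le12\left[(1-\mu\eta)^{t/m}\|\hat\beta_0-\beta_0\|^2+\Big(\frac{m\Delta}{\mu\eta}\Big)^2+\frac{\eta\sigma^2}{\mu}\right].
\tag{6}
$$

None of the three coefficients in Eq. (5) can be lowered. Take $\mathcal B=\mathbb R$ and $p_t=1$, and update in the last round of each block of $h$ rounds. Without noise or drift, the error equals the first term. Without noise and with $\beta_t=t\Delta$, its upper limit equals the second. Without drift and with independent noise of variance $\sigma^2$, its $L^2$ norm tends to $b$.

A decision-maker may also use past observations to decide when to alter $V$. The next result allows any such rule.

**Proposition 3.2.** *Assume (A1)–(A4), with a schedule that may depend on the history and satisfies (A4) almost surely. Then*

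$$
\|e_t\|_{L^2}\le2\left[\rho^{t/h}\|e_0\|+\frac{h\Delta}{\mu\eta}+\sqrt{\frac{h\eta\sigma^2}{\mu}}\,\right].
$$

Squaring and using $h\le2m$ gives Eq. (1) with constant 48 and with last term $m\eta\sigma^2/\mu$. The extra factor arises because a reactive schedule can pause exactly when the estimate is poor.

**Proposition 3.3.** *For history-dependent schedules, Eq. (1) does not hold with any absolute constant, even with Gaussian noise. Under (A1)–(A4) alone, the coefficient of $\eta\sigma^2/\mu$ must grow at least linearly in $m$.*

Thus Eq. (1) holds with an absolute constant for given schedules. For reactive schedules it holds precisely when the hidden constant may depend on $m$.

## 4 Related work

**Rehearsal learning.** Qin et al. [7] introduced the rehearsal learning framework for AUF. The non-stationary formulation, the estimator studied here and the bound in Eq. (1) are from Du et al. [2].

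**Tracking a moving minimizer.** Without pauses, Eq. (4) is the classical recursion for online gradient descent; see Madden et al. [5], who also prove that the drift term is tight. Cutler et al. [1] prove Eq. (1) without pauses for general smooth, strongly convex losses. Vlaski et al. [10] give a short analysis of mean-square contractions. The closest precedents for our one-step estimate are Wilson et al. [11], who handle drift by the triangle inequality in $L^2$, and Syed et al. [9], who derive recursions for square roots of error bounds. Khodadadian [4] separates noise from drift for deterministic affine maps and bounds the cumulative error. We claim no novelty for these ingredients. Our contribution is the induction hypothesis $\|e_t\|_{L^2}\le b+R_t$, which survives both projection and pauses.

**Intermittent updates.** Sayed and Zhao [8] model missed updates by random step sizes. They observe that Bernoulli pauses slow the least-mean-squares algorithm without changing its steady-state error to first order. Eq. (3) expresses the same phenomenon. Ospina et al. [6] bound tracking errors under Bernoulli updates. The weight used for Prop. 3.2 is borrowed from the timer-dependent Lyapunov functions of hybrid systems [3].

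## 5 Conclusion

The estimation guarantee of AUF-MICNS follows from one invariant: the root-mean-square error is at most a fixed noise level plus the noiseless bound. Pauses then affect only a geometric series. Like the original theorem, the result assumes uniform bounds on curvature and gradient variance. For reactive schedules with Gaussian noise, we have shown that the noise term must grow with $m$, but we have not determined its exact order.

## A Discussion

### A.1 Comparison with the original proof

The proof in [2, App. C.2] has five components:

1. the tracking theorem of [1] (Lemma C.2), itself derived from a one-step inequality for function values;
2. consistency of least squares (Lemma C.3);
3. positive definiteness of sample Hessians (Lemma C.4);
4. passage to a time scale with one update per $m$ rounds;
5. transfer from the empirical minimizers to the true coefficients.

The proof in Appendix B.1 uses none of these. It needs only that projection is nonexpansive, that conditionally centered noise is orthogonal to the past, and the triangle inequality.

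### A.2 Comparison with the short proof without pauses

The shortest earlier argument we know for $h=1$ is that of [10]. It handles drift by the inequality

$$
\|u+v\|^2\le\frac{\|u\|^2}{\alpha}+\frac{\|v\|^2}{1-\alpha},
$$

with $\alpha$ equal to the contraction factor $\rho_t$. For that special case it is about as long as our proof of the whole theorem.

In an altered round, however, $\alpha=1$ and the drift cost $\Delta^2/(1-\alpha)$ is infinite. To reach Eq. (1) this way, one must either retune the weights or group the rounds into blocks and treat the incomplete blocks separately. Our induction has no weight to choose and never divides by $1-\rho_t$, so these steps disappear.

Our induction also retains the factor $\rho^2$ per update in the squared initial error, where the choice above retains $\rho$. This is what gives the exponent $t/m$ when $h=m+1$.

## B Proofs

### B.1 Proof of Theorem 3.1

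We show by induction that $\|e_t\|_{L^2}\le b+R_t$. This is clear for $t=0$. Suppose that it holds for $t$. The projection in Eq. (2) is nonexpansive and fixes $\beta_t$, and $\zeta_t$ is orthogonal in $L^2$ to the $\mathcal F_t$-measurable vector $(I-\eta H_t)e_t$. By Eq. (3),

$$
\begin{aligned}
\mathbb E\|\hat\beta_{t+1}-\beta_t\|^2
&\le\mathbb E\|(I-\eta H_t)e_t\|^2+\eta^2\,\mathbb E\|\zeta_t\|^2\\
&\le\rho_t^2(b+R_t)^2+(1-\rho_t^2)b^2\\
&=b^2+2\rho_t^2\,bR_t+\rho_t^2R_t^2\;\le\;(b+\rho_tR_t)^2 .
\end{aligned}
\tag{7}
$$

The triangle inequality gives $\|e_{t+1}\|_{L^2}\le b+\rho_tR_t+\Delta=b+R_{t+1}$, which completes the induction.

Any $k$ consecutive rounds contain at least $\lfloor k/h\rfloor$ updates. Unrolling Eq. (4) therefore gives

$$
R_t\le\rho^{\lfloor t/h\rfloor}\|e_0\|+\Delta\sum_{k\ge0}\rho^{\lfloor k/h\rfloor}=\rho^{\lfloor t/h\rfloor}\|e_0\|+\frac{h\Delta}{\mu\eta},
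$$

which proves Eq. (5).

For Eq. (6), use $(x+y+z)^2\le3(x^2+y^2+z^2)$ together with

$$
\rho^{2\lfloor t/h\rfloor}\le\rho^{2t/h-2}\le4\rho^{t/m},\qquad h^2\le4m^2,\qquad b^2\le\frac{\eta^2\sigma^2}{1-\rho}=\frac{\eta\sigma^2}{\mu}.\qquad\square
$$

### B.2 Proof of Proposition 3.2

The factors $\rho_t$ are now random, so we spread the contraction evenly over the rounds. Let $c_t\le h-1$ be the number of consecutive altered rounds immediately before round $t$, with $c_0=0$. Put

$$
q=\rho^{1/h},\qquad w_t=q^{c_t}\in[\tfrac12,1].
$$

Then $w_{t+1}$ is $\mathcal F_t$-measurable, and $w_{t+1}\rho_t\le qw_t$. Indeed, this is an equality in an altered round, and it reads $q^h\le q^{c_t+1}$ in an update round.

Set $b'=\eta\sigma/\sqrt{1-q^2}$, $R'_0=\|e_0\|$ and $R'_{t+1}=qR'_t+\Delta$. We claim that $\|w_te_t\|_{L^2}\le b'+R'_t$, which is clear for $t=0$. Eq. (2) and the bound $\|I-\eta H_t\|\le\rho_t$ still hold. So if the claim holds for $t$, then as in Eq. (7),

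$$
\begin{aligned}
\mathbb E\|w_{t+1}(\hat\beta_{t+1}-\beta_t)\|^2
&\le\mathbb E\|w_{t+1}\rho_te_t\|^2+\eta^2\sigma^2\\
&\le q^2(b'+R'_t)^2+(1-q^2)b'^2\;\le\;(b'+qR'_t)^2 .
\end{aligned}
$$

The triangle inequality and $w_{t+1}\le1$ give the claim for $t+1$. Since $w_t\ge\frac12$,

$$
\|e_t\|_{L^2}\le2\left[q^t\|e_0\|+\frac{\Delta}{1-q}+\frac{\eta\sigma}{\sqrt{1-q^2}}\right].
$$

The result follows from $1-q^2\ge1-q\ge(1-q^h)/h=\mu\eta/h$. $\square$

### B.3 Proof of Proposition 3.3

Take $\mathcal B=\mathbb R$, $p_t=1$, $\beta_t=\hat\beta_0=0$ and $\eta=\frac12$. Let the $\varepsilon_t$ be i.i.d. and symmetric, with variance 1. Then $\mu=L=\sigma=1$ and $\Delta=0$, so the right side of Eq. (1) equals $\frac12$. An update gives $e_{t+1}=(e_t+\varepsilon_t)/2$.

Fix $K>0$, and alter round $t$ exactly when $t<m$ and $|e_t|\ge K$. Round 0 is an update round, so (A4) holds with $h=m$. By symmetry, each update produces $|e_{t+1}|\ge K$ with conditional probability at least $\pi=\mathbb P(\varepsilon_0\ge2K)$. Once this happens, the error is frozen until time $m$. Hence

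$$
\mathbb E\,e_m^2\ge K^2\big(1-(1-\pi)^m\big).
$$

For Gaussian noise, $\pi>0$ for every $K$, so this lower bound tends to $K^2$ as $m\to\infty$. Since $K$ is arbitrary, no absolute constant suffices in Eq. (1).

For the second assertion, let $\varepsilon_t$ take each of the values $\pm\sqrt m$ with probability $1/(2m)$, and the value $0$ otherwise. With $K=\sqrt m/2$ we have $\pi=1/(2m)$, and therefore

$$
\mathbb E\,e_m^2\ge\frac m4\big(1-\exp(-1/2)\big)\ge\frac m{11}.\qquad\square
$$
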